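\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\heading}[1]{\bigskip\noindent{\it #1}\par\smallskip}
\newenvironment{proof}{\noindent{\sc Proof}: }{\hfill$\square$\medskip}

\begin{document}
\begin{center}
\large\bf Estimating the boundary measure from distances\\ when the type of the set is unknown
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\small We estimate the boundary measure $L_0$ of a compact set $S\subset\R^d$ with polynomial volume. The data are the distances to $S$ from $n$ uniform points in an outer band of width $R$. Berrendero, Cholaquidis, Cuevas and Fraiman obtained asymptotically normal estimators for $d=2,3$, assuming that the leading coefficient of the volume polynomial is known. We remove this assumption in every dimension and find the cost of doing so.

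With one band, the minimax relative error has order $\min\{1,R^{-3}+(R^d/n)^{1/2}\}$, so the best rate is $n^{-3/(d+6)}$. If the width may change between observations, the minimax error is asymptotically equal to $(d/6)\,n^{-1/2}\log n$. It is attained by an asymptotically normal estimator which uses no prior information on $S$ and whose moments all converge. If the leading coefficient is known and nonzero, a clipped maximum likelihood estimator attains the Cram\'er--Rao bound with all moments. After a small pilot sample with varying widths, the same is true for sets of positive reach with unknown nonzero Euler characteristic.}

\medskip
\noindent{\footnotesize{\bf AMS Subject Classification}: 62G05, 62C20, 62F12, 28A75.}

\noindent{\footnotesize{\bf Key words and phrases}: Minkowski content; polynomial volume; Euler characteristic; minimax risk; sequential design.}

\section{Introduction}

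\heading{Background: the distance model}

Let $S\subset\R^d$, $d\ge2$, be compact and nonempty, and let $B(S,r)$ be the set of points within distance $r$ of $S$. Write $\mu$ for Lebesgue measure, $\omega_d$ for the volume of the unit ball, and
$$V(r)=V(r;S)=\mu(B(S,r)),\qquad W(r)=V(r)-V(0).$$
The distance $D$ to $S$ from a uniform point of the band $B(S,R)\setminus S$ has distribution function $W(r)/W(R)$ on $[0,R]$. We call this law $P_{S,R}$. The set has {\it polynomial volume} on $[0,\rho]$ if
\begin{equation}\label{pv}
W(r)=b_1r+\dots+b_dr^d,\qquad 0\le r\le\rho .
\end{equation}
Our target is $L_0=b_1$, the outer Minkowski content of $S$. The number $\Phi_0=b_d/\omega_d$ is the {\it type} of $S$.

Recall that $S$ has reach at least $\rho$ if every point at distance less than $\rho$ has a unique nearest point in $S$. In that case (\ref{pv}) holds and $\Phi_0$ is the Euler characteristic (Federer, 1959, Theorems 5.6 and 5.19). For other sets, such as nonconvex polygons, the type need not be an integer.

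Berrendero {\it et al.} (2014) introduced this model. Their Theorems 1--3 assume $d\in\{2,3\}$, $R\le\rho$ and $\Phi_0=1$. They establish the asymptotic normality of the moment estimators and, for $d=2$, of the maximum likelihood estimator. The same paper shows that the planar moment estimator has no finite mean.

\heading{The role of the type}

Those authors suggest that an unknown type can be treated as one more parameter. This cannot be done within their model. For $R\le\rho$ the law $P_{S,R}$ depends only on the ratios of the $b_j$, so the known value of $b_d$ is all that fixes their common scale. For example, two distant copies of $S$ give the same law as one. The scale is also lost when $\Phi_0$ is known to be zero, as for a smooth closed plane curve or a solid torus.

We recover the scale by letting the band extend beyond the polynomial interval, since $W(r)\sim\omega_dr^d$ as $r\to\infty$ for every compact set. A wider band fixes the scale better but leaves fewer points near $S$. We measure the resulting error over the following classes.

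\begin{definition}\label{classes}
Fix $\rho>0$, $\Delta\ge14\rho$ and $0<\ell\le d\omega_d\rho^{d-1}$. Let $\cS$ be the class of compact sets of diameter at most $\Delta$ which satisfy (\ref{pv}) with $L_0\ge\ell$. Let $\cS^{(1)}$ consist of its members with $0.98\le\Phi_0\le1$. Let $\cS^{(0)}$ consist of its members with reach at least $\rho$ and Euler characteristic $0$.
\end{definition}

The inequalities relating $\Delta$ and $\ell$ to $\rho$ are needed only for lower bounds. The {\it risk} of an estimator $\widehat L$ over a class is the supremum on that class of $\{\E(\widehat L/L_0-1)^2\}^{1/2}$. Our main results hold for each of the three classes.
\begin{itemize}
\item[(a)] In the original model, with a single band, the minimax risk has order $\min\{1,R^{-3}+(R^d/n)^{1/2}\}$ for all $n$ and $R$ (Theorem \ref{one}).
\item[(b)] If a width can be chosen for each observation, the minimax risk is $(d/6+o(1))\,n^{-1/2}\log n$ (Theorems \ref{upper} and \ref{lower}). The optimal estimator is asymptotically normal and does not use $\rho$, $\Delta$, $\ell$ or $\Phi_0$.
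\end{itemize}
We also extend the parametric theory to all dimensions, with efficiency and convergence of moments, and to unknown nonzero integer types (Theorem \ref{param}).

\heading{Related work}

Later statistical work on polynomial volume uses points located in $S$. Cuevas and Pateiro-L\'opez (2018) estimate the coefficients consistently from such data. Cholaquidis {\it et al.} (2023) allow an unknown polynomial interval and obtain the rate $(\log n/n)^{1/d}$ for full-dimensional sets. Hug {\it et al.} (2025) estimate Minkowski tensors from point clouds. These methods need the positions of the points, which are not observed here. We know of no earlier consistent estimator for unknown type, and of no minimax result, in the distance model.

Three ingredients come from earlier work.
\begin{itemize}
\item Kampf (2012) proved that the volume functions of a set and of its convex hull differ by $O(r^{d-3})$; see also Kampf and Kiderlen (2013). Lemma \ref{hull} is this estimate, with a proof included because we need a uniform constant.
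\item Cholaquidis (2026, Theorems 5.3, 6.1 and 6.2) showed that a planar reentrant corner with contact half-angle $\varphi(r)$ contributes $-2(\tan\varphi-\varphi)$ to $V''(r)$, and used this to prescribe $W$ near zero. Lemma \ref{notch} is a symmetric version of that construction, valid for all radii. Our lower bounds rest on a further step, Proposition \ref{ratio}, which quantifies how much freedom remains at large radii.
\item The runs in Section \ref{vary} are those of the Tootsie Pop algorithm of Huber and Schott (2014), a relative of nested sampling (Skilling, 2006).
\end{itemize}

\heading{Plan of the paper}

Section \ref{geom} contains the geometry. Sections \ref{single} and \ref{vary} treat fixed and varying widths. Section \ref{par} returns to the parametric case, and Section \ref{rem} contains some remarks. The letters $c,C$ denote positive constants which may change from line to line. Unless otherwise indicated, they depend only on $d,\rho,\Delta,\ell$.

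\section{Geometric tools. The volume function at large radii}\label{geom}

\heading{General bounds}

The function $W$ is continuous and has the Kneser property, which gives
\begin{equation}\label{kneser}
W(tr)\le t^dW(r),\qquad t\ge1;
\end{equation}
see Stach\'o (1976). The Brunn--Minkowski inequality gives $V(r+t)^{1/d}\ge V(r)^{1/d}+\omega_d^{1/d}t$. Hence $W$ is strictly increasing and, if $S$ has diameter at most $\Delta$,
\begin{equation}\label{bm}
\omega_dr^d\le W(r)\le\omega_d(r+\Delta)^d,\qquad V'(r)\ge d\omega_dr^{d-1},
\end{equation}
wherever the derivative exists. In particular the coefficients $b_j$ are bounded on $\cS$, by equivalence of norms on polynomials of degree at most $d$.

\begin{lemma}\label{hull}
Let $S$ have diameter at most $\Delta$ and convex hull $K$. There is $C_d$, depending only on $d$, such that
$$0\le V(r;K)-V(r;S)\le C_d\,\Delta^3r^{d-3},\qquad r\ge2\Delta .$$
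\end{lemma}

\begin{proof}
We may assume $\Delta=1$ and $0\in S$. For $y\in K$, the ball $B(y,r)$ contains the origin. Its radial function in the unit direction $u$ is
$$q_u(y)=\langle y,u\rangle+(r^2-|y|^2+\langle y,u\rangle^2)^{1/2}.$$
Thus $B(K,r)$ and $B(S,r)$ are star-shaped, with radial functions $\max_Kq_u$ and $\max_Sq_u$, both at most $r+1$.

Let $h_K$ be the support function of $K$, and choose $y_0\in S$ with $\langle y_0,u\rangle=h_K(u)$. The function $q_u$ is concave on $K$, and $\nabla q_u(y_0)=u+w$ with $|w|\le2/r$. Therefore
$$\max_Kq_u-\max_Sq_u\le h_K(u+w)-\langle y_0,u+w\rangle .$$
The right side is a nonnegative convex function of $w$. Also, $w$ lies in the convex hull of the points $\pm te_i$, where $t=2\sqrt d/r$ and $(e_i)$ is the standard basis. Summing over these points bounds the right side by $\sum_i\delta_{i,t}h_K(u)$, where $\delta_{i,t}f(x)=f(x+te_i)+f(x-te_i)-2f(x)$.

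Second differences of a convex function are nonnegative and increase with the step. By homogeneity, for $1/2\le s\le1$,
$$\delta_{i,t}h_K(su)=s\,\delta_{i,t/s}h_K(u)\ge\tfrac12\delta_{i,t}h_K(u).$$
Fix a smooth compactly supported $f\ge0$ equal to $1$ on the unit ball. Since $|h_K(x)|\le|x|$ and $t\le\sqrt d$,
$$\int_{|u|=1}\delta_{i,t}h_K\,du\le C_d\int_{\R^d}f\,\delta_{i,t}h_K=C_d\int_{\R^d}h_K\,\delta_{i,t}f\le C_d'\,t^2 .$$
In polar coordinates the volume difference is thus at most a constant times $(r+1)^{d-1}r^{-2}$.
\end{proof}

Combining the lemma with Steiner's formula for $K$, we obtain
\begin{equation}\label{exp}
r^{-d}W(r)=\omega_d+\alpha_1r^{-1}+\alpha_2r^{-2}+O(r^{-3}),\qquad r\ge2\Delta .
\end{equation}
Here $\alpha_1,\alpha_2$ depend on $S$, while the constant in the remainder depends only on $d$ and $\Delta$.

\heading{A square with a notch}

We now construct sets for which the remainder in (\ref{exp}) conceals a change of scale. Let $Q=[-2,2]\times[-4,0]$. A {\it profile} is a $C^1$ function $a$ on $[0,\infty)$ which is proportional to $s$ on $[0,1]$ and satisfies
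$$a'>0,\qquad a(s)\le s/2,\qquad \lim_{s\to\infty}a(s)=1/2 .$$
To a profile we attach
$$\varphi(s)=\arcsin(a(s)/s)\in(0,\pi/6],\qquad \psi(s)=2(\tan\varphi(s)-\varphi(s)).$$
Both are constant on $[0,1]$. Moreover $\varphi(s)=O(1/s)$ and $\psi(s)=O(s^{-3})$, with absolute constants.

\begin{lemma}\label{notch}
For each profile there are compact sets $F^{(1)},F^{(0)}\subset Q$ such that $F^{(0)}$ has reach at least $1$ and, for all $r\ge0$,
\begin{align}
V(r;F^{(1)})&=V(r;Q)-\int_r^\infty(s-r)\psi(s)\,ds,\label{v1}\\
V(r;F^{(0)})&=V(r;F^{(1)})-\big(\pi-\psi(1)/2\big)(1-r)_+^2.\label{v0}
\end{align}
\end{lemma}

\begin{proof}
{\it The first set.} Put $z(s)=s-\int_s^\infty(\sec\varphi-1)$, and let $O_s$ be the open disc with centre $o_s=(0,z(s))$ and radius $s$. For $s\ge r\ge0$ define
$$q(s,r)=(\xi,\eta)=\big((s-r)\sin\varphi(s),\ z(s)-(s-r)\cos\varphi(s)\big).$$
As $s$ runs over $[r,\infty)$, the abscissa $\xi=(1-r/s)a(s)$ increases strictly from $0$ to $1/2$. Differentiation gives $\partial_s\eta=\tan\varphi\,\partial_s\xi$, and $\eta\to r$ as $s\to\infty$. So $q(\cdot,r)$ traces the graph of an increasing function $p_r$ on $[0,1/2)$, with $r-1/2<p_r<r$. Set
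$$\Omega=\{(x,y):|x|<1/2,\ y>p_0(|x|)\},\qquad F^{(1)}=Q\setminus\Omega .$$

Every $O_s$ misses $F^{(1)}$. Indeed, at abscissa $x\in[0,s)$ its lower boundary has height $y_s(x)=z(s)-(s^2-x^2)^{1/2}$, and
\begin{equation}\label{sign}
\partial_sy_s(x)=(1-a(s)^2/s^2)^{-1/2}-(1-x^2/s^2)^{-1/2}
\end{equation}
has the sign of $a(s)-x$. Hence $\inf_sy_s(x)$ equals $p_0(x)$ for $x<1/2$, and $0$ for $x\ge1/2$.

For $0<r<s$, the point $q(s,r)$ lies on the radius of $O_s$ ending at $q(s,0)\in F^{(1)}$. It is therefore at distance $r$ from $F^{(1)}$, with unique nearest point $q(s,0)$. These points fill $\Omega\cap\{x>0\}$. To see this, fix $0<x<1/2$. When $a(s)\ge x$, the radius passes through $(x,z(s)-x\cot\varphi(s))$. This height is continuous in $s$, equals $p_0(x)$ when $a(s)=x$, and tends to infinity with $s$.

Consequently, on the vertical half-line above $(x,p_0(x))$, the distance to $F^{(1)}$ equals $r$ only at height $p_r(x)$. By continuity it is smaller below that height and larger above. For a point outside $\Omega$, the nearest point of $Q$ belongs to $F^{(1)}$. Up to a null set, $B(Q,r)\setminus B(F^{(1)},r)$ is thus $\{|x|<1/2,\ p_r(|x|)<y\le r\}$. Integrating by parts over $s\in[r,\infty)$, we find that its area is
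\begin{align*}
2\int\xi\,d\eta=\int\tan\varphi\,d(\xi^2)&=-\int(s-r)^2\sin^2\varphi\,d(\tan\varphi)\\
&=-\frac12\int(s-r)^2\,d\psi=\int_r^\infty(s-r)\psi\,ds .
\end{align*}
The boundary terms vanish by the decay of $\varphi$ and $\psi$. This proves (\ref{v1}).

{\it The second set.} We round the tip of the notch and then make a hole. The radii with $s\le1$ and their mirror images fill a closed kite $Z$. Its vertices are $o_0$, $o_1$, $q(1,0)$ and the mirror image of $q(1,0)$. The set $Z\cap O_1$ is a sector of half-angle $\varphi(1)$, and $Z\setminus O_1$ lies on or below its arc. Put $F'=F^{(1)}\cup(Z\setminus O_1)\subset Q$.

By (\ref{sign}), $y_s(x)\ge y_1(x)$ for $s\ge1$ and $0\le x\le a(1)$. So the discs $O_s$, $s\ge1$, miss $F'$, and distances are unchanged outside $Z$. In the sector, the distance to $F'$ is $1$ minus the distance to $o_1$. Only the points $o_s$, $s\ge1$, can have more than one nearest point in $F'$, and they are at distance $s$ from it.

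The points of $Z$ farther than $r$ from $F^{(1)}$ form a kite of area $(1-r)_+^2\tan\varphi(1)$. Those farther than $r$ from $F'$ form a sector of area $(1-r)_+^2\varphi(1)$. Hence
$$V(r;F')=V(r;F^{(1)})+\tfrac12\psi(1)(1-r)_+^2 .$$
Finally, obtain $F^{(0)}$ by removing the open unit disc centred at $(0,-5/2)$, whose closure is interior to $F'$. This subtracts $\pi(1-r)_+^2$ and keeps the reach at least $1$.
\end{proof}

Both sets have polynomial volume on $[0,1]$. The type of $F^{(0)}$ is $0$. The type of $F^{(1)}$ is $1-\psi(1)/(2\pi)$, which lies in $[0.98,1]$ because $\varphi\le\pi/6$. In both cases the volume function $v$ is $C^1$ and
\begin{equation}\label{vb}
v(r)=\pi r^2+O(1+r),\qquad v'(r)=2\pi r+O(1),
\end{equation}
with absolute constants.

\begin{proposition}\label{ratio}
Let $i\in\{0,1\}$, $\sigma\ge2$ and $A\ge1$. Let $g$ be smooth on $[0,\infty)$, with $g=1$ on $[0,1]$, $g=0$ on $[\sigma,\infty)$, and $|g^{(k)}(r)|\le Ar^{-k}$ for $0\le k\le3$. There are $c_A>0$, depending only on $A$, and sets $F_\theta$, $|\theta|\le c_A\sigma^{-3}$, each of the form $F^{(i)}$, such that
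$$V(r;F_\theta)=(1+\theta g(r))\,V(r;F_0)\qquad\mbox{for all }r\ge0 .$$
The set $F_0$ depends only on $\sigma$ and $i$.
\end{proposition}

\begin{proof}
Constants in this proof depend only on $A$. Fix a smooth concave function $\alpha$ with $\alpha(s)=s$ on $[0,1]$, $\alpha'>0$ and $\alpha(\infty)=2$. Take the profile
$$a_0(s)=\tfrac18\big(\alpha(s)+\alpha(s/\sigma)\big),$$
and put $x(s)=a_0(s)/s\le1/4$. On $[1,\sigma]$ we have $1/8\le a_0\le1/2$ and $a_0'\ge1/(8\sigma)$. Together with concavity, this gives
\begin{equation}\label{slack}
\frac{s}{4\sigma}\le\frac{sa_0'(s)}{a_0(s)}\le1,\qquad |sx'(s)|\le x(s),\qquad 1\le s\le\sigma .
\end{equation}
The function attached to $a_0$ is $\psi_0(s)=\Psi(x(s))$, where
$$\Psi(x)=2\int_0^xt^2(1-t^2)^{-3/2}\,dt .$$
Thus $cs^{-3}\le\psi_0\le Cs^{-3}$ and $|s\psi_0'|\le C\psi_0$ on $[1,\sigma]$.

Let $v$ be the function (\ref{v1}) for $a_0$, so that $v''=2\pi-\psi_0$. The function $(gv)''$ is constant on $[0,1]$ and vanishes on $[\sigma,\infty)$. By (\ref{vb}), $|(gv)''|+|s(gv)'''|\le C$ on $[1,\sigma]$. Define
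$$\psi_\theta=\psi_0-\theta(gv)''=(1+e)\psi_0,\qquad a_\theta(s)=s\,\Psi^{-1}(\psi_\theta(s)).$$
The relative perturbation $e$ satisfies
\begin{equation}\label{eb}
|e(s)|+|se'(s)|\le C|\theta|s^3,\qquad 1\le s\le\sigma .
\end{equation}
So $|e|\le1/2$ everywhere if $c_A$ is small.

We check that $a_\theta$ is a profile. It is a positive multiple of $s$ on $[0,1]$ and equals $a_0$ on $[\sigma,\infty)$. Since $\Psi(2x)\ge2\Psi(x)$, we have $a_\theta\le2a_0\le s/2$. It remains to prove $a_\theta'>0$ on $[1,\sigma]$. The function $\Psi^{1/3}$ is smooth on $[0,1)$, vanishes at $0$ and has positive derivative. Hence
$$\Theta(x,e)=\log\frac{\Psi^{-1}((1+e)\Psi(x))}{x}$$
extends smoothly to $[0,1/4]\times[-1/2,1/2]$. As $\Theta(x,0)=0$, we have $|\partial_x\Theta|\le C|e|$, and also $|\partial_e\Theta|\le C$. Now $\log a_\theta=\log a_0+\Theta(x,e)$, so (\ref{slack}) and (\ref{eb}) yield
$$\frac{sa_\theta'}{a_\theta}\ge\frac s{4\sigma}-C|\theta|s^3\ge\frac s\sigma\Big(\frac14-Cc_A\Big)>0$$
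for small $c_A$.

Let $F_\theta$ be the set $F^{(i)}$ with profile $a_\theta$. Since $\int_r^\infty(s-r)(gv)''\,ds=g(r)v(r)$, formula (\ref{v1}) proves the claim for $i=1$. For $i=0$, note also that $2\pi-\psi_\theta(1)=(1+\theta)(2\pi-\psi_0(1))$. The last term of (\ref{v0}) is therefore multiplied by $1+\theta$, and it is supported where $g=1$.
\end{proof}

\heading{From the plane to $\R^d$}

A dilation multiplies all widths by a constant and preserves relative errors. For lower bounds we may therefore take $\rho=1/2$. Define
$$S_\theta=B(F_\theta\times\{0\},1/2)\subset\R^2\times\R^{d-2}.$$
Let $v=V(\cdot\,;F_0)$, for either value of $i$. Let $\nu$ be the unit mass at $1$ if $d=2$. If $d\ge3$, let $\nu(d\tau)=(d-2)\omega_{d-2}\,\tau(1-\tau^2)^{(d-4)/2}d\tau$ on $(0,1)$. Put
\begin{equation}\label{U}
U(r)=r^{d-2}\int v(r\tau)\,\nu(d\tau),\qquad U_g(r)=r^{d-2}\int(gv)(r\tau)\,\nu(d\tau).
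\end{equation}
By Fubini's theorem, $F_\theta\times\{0\}$ has volume function $U+\theta U_g$. The same computation for a single point gives $\pi\int\tau^2d\nu=\omega_d$.

It follows that $V(r;S_\theta)=(U+\theta U_g)(r+1/2)$ is polynomial on $[0,1/2]$, and $S_\theta$ has the same type as $F_\theta$. Its diameter is at most $4\sqrt2+1<7$. Applying (\ref{bm}) to $F_\theta\times\{0\}$ gives $L_0(S_\theta)\ge d\omega_d2^{1-d}\ge\ell$. Passing to the parallel set at distance $1/2$ lowers the reach by at most $1/2$ (Federer, 1959, Corollary 4.9). Therefore $S_\theta\in\cS^{(i)}$.

With $G=U_g'/U'$ on $[1/2,\infty)$, we have
\begin{equation}\label{tilt}
\begin{aligned}
W'(r;S_\theta)&=\big(1+\theta G(r+\tfrac12)\big)W'(r;S_0),\\
L_0(S_\theta)&=(1+\theta)L_0(S_0).
\end{aligned}
\end{equation}
The second identity holds because $G=1$ on $[1/2,t]$ whenever $g=1$ on $[0,t]$. Finally, (\ref{vb}) and the bounds on $g$ give $|U_g'(r)|\le CAr^{d-1}$ for $r\ge1/2$. By (\ref{bm}), $|G|\le C_A$ for some $C_A\ge1$ depending only on $A$ and $d$. We decrease $c_A$ so that $C_Ac_A\le1/2$.

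\section{Statistical results for a single band}\label{single}

\heading{Two moment identities}

For $1\le j\le d$, let $K_j$ be the polynomial of degree less than $d$ such that $\int_0^1K_j(t)\,kt^{k-1}dt={\mathbb I}_{\{j=k\}}$ for $1\le k\le d$. Set $K_j=0$ outside $[0,1]$. By (\ref{pv}), if $D\sim P_{S,R}$ then
\begin{equation}\label{near}
\E K_j(D/h)=\frac{b_jh^j}{W(R)},\qquad 0<h\le\min(\rho,R).
\end{equation}
To estimate the denominator we use
$$H(t)=3-3\cdot2^d\,{\mathbb I}_{\{t\le1/2\}}+3^d\,{\mathbb I}_{\{t\le1/3\}}.$$
Combine (\ref{exp}) at $r=R,R/2,R/3$ with weights $3,-3,1$, as in Richardson extrapolation. The terms in $\alpha_1$ and $\alpha_2$ cancel. With (\ref{bm}), this shows that for $R$ above a constant $R_0$, uniformly on $\cS$,
\begin{equation}\label{far}
\E H(D/R)=\gamma+O(R^{-3}),\qquad\mbox{where }\gamma=\frac{\omega_dR^d}{W(R)}\in[1/2,1].
\end{equation}

\heading{An information inequality}

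A {\it design} chooses each width $R_k$ as a measurable function of $D_1,\dots,D_{k-1}$ and of auxiliary randomness whose law does not depend on $S$. Given the past, $D_k$ has law $P_{S,R_k}$. A single band is the case $R_k\equiv R$.

We use the following consequence of the van Trees inequality (Gill and Levit, 1995), obtained with the prior $\varepsilon^{-1}\cos^2(\pi\theta/2\varepsilon)$. If a smooth model on $[-\varepsilon,\varepsilon]$ has Fisher information at most $J$, then every estimator satisfies $\sup_\theta\E_\theta(\widehat\theta-\theta)^2\ge(J+\pi^2\varepsilon^{-2})^{-1}$.

\begin{lemma}\label{vt}
Consider the family $S_\theta$, $|\theta|\le\varepsilon=c_A\sigma^{-3}$, and a design with $n$ observations. Suppose that $\Var G(D+1/2)\le I$ under $P_{S_0,R}$, for every width $R$ the design may use. Then every estimator satisfies
$$\sup_{|\theta|\le\varepsilon}\E_\theta\Big(\frac{\widehat L}{L_0(S_\theta)}-1\Big)^2\ge\frac{(1-C_A\varepsilon)^6}{nI+\pi^2\varepsilon^{-2}} .$$
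\end{lemma}

\begin{proof}
Write $G_k=G(D_k+1/2)$, and let $\bar G_k$ be the mean of $G(D+1/2)$ under $P_{S_0,R_k}$. By (\ref{tilt}), the likelihood with respect to $\theta=0$ is $\prod_k(1+\theta G_k)/(1+\theta\bar G_k)$. It is positive and smooth in $\theta$, with bounded derivatives. The score is
$$\sum_{k=1}^n\frac{G_k-\bar G_k}{(1+\theta G_k)(1+\theta\bar G_k)} .$$
Under $\theta$, its terms are martingale differences with conditional variances at most $(1-C_A\varepsilon)^{-4}I$. Apply the van Trees inequality to $\widehat\theta=\widehat L/L_0(S_0)-1$, and use $\widehat L/L_0(S_\theta)-1=(\widehat\theta-\theta)/(1+\theta)$.
\end{proof}

\heading{The minimax rate}

\begin{theorem}\label{one}
Let $D_1,\dots,D_n$ be independent with law $P_{S,R}$. For all $n\ge1$ and $R>0$, the minimax risk over each of $\cS$, $\cS^{(1)}$ and $\cS^{(0)}$ lies between two positive constant multiples of
$$\min\big\{1,\ R^{-3}+(R^d/n)^{1/2}\big\}.$$
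In particular, the best width has order $n^{1/(d+6)}$ and gives a risk of order $n^{-3/(d+6)}$.
\end{theorem}

\begin{proof}
{\it Upper bound.} The estimator $0$ has risk $1$, so we may assume $R\ge R_0$. Define
$$X=\frac{\omega_dR^d}{n\rho}\sum_kK_1(D_k/\rho),\qquad Y=\frac1n\sum_kH(D_k/R),\qquad\widehat L=\frac X{\max(Y,1/2)} .$$
By (\ref{near}), $\E X=\gamma L_0$. By (\ref{bm}), $\Prob(D\le\rho)\le CR^{-d}$, so $\Var X\le CR^d/n$. By (\ref{far}), $\E(Y-\gamma)^2\le C(R^{-6}+1/n)$. Since $\gamma\ge1/2$,
$$|\widehat L-L_0|\le2|X-\gamma L_0|+2L_0|Y-\gamma| .$$
Dividing by $L_0\ge\ell$ gives the bound.

{\it Lower bound, first term.} Fix a smooth $g_*$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Take $g(r)=g_*(r/(R+1))$ and $\sigma=2(R+1)$. Then $A$ is an absolute constant, and $G=1$ on $[1/2,R+1]$. Lemma \ref{vt} applies with $I=0$, so the risk is at least $c(R+1)^{-3}$.

{\it Lower bound, second term.} Take $\sigma=2$, which fixes $v$. The functions $v(t)t^{2k+1}$, $0\le k\le d$, are linearly independent on $(1,2)$. Adding to $g_*$ a suitable smooth function supported in $(1,2)$, we therefore obtain a fixed $g$ with
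$$\int_0^2g(t)v(t)t^{2k+1}dt=0,\qquad 0\le k\le d .$$
If $d=2$, then $U_g$ vanishes beyond $2$. If $d\ge3$ and $r\ge3$, then
$$U_g(r)=(d-2)\omega_{d-2}\,r^{d-4}\int_0^2g(t)v(t)\,t\,(1-t^2/r^2)^{(d-4)/2}dt .$$
The first $d+1$ terms of the binomial series integrate to zero, so $U_g'(r)=O(r^{-d-7})$. In both cases (\ref{bm}) gives, under $P_{S_0,R}$,
$$\E\,G(D+1/2)^2\le\frac1{W(R;S_0)}\int_{1/2}^\infty\frac{U_g'(r)^2}{U'(r)}\,dr\le CR^{-d}.$$
By Lemma \ref{vt}, the squared risk is at least $c/(nR^{-d}+1)$. Together the two lower bounds prove the theorem.
\end{proof}

The term $R^{-3}$ reflects an exact failure of identifiability. In the first lower bound all the sets $S_\theta$ give the same law $P_{S_\theta,R}$, although their boundary measures differ by a relative amount of order $(R+1)^{-3}$. So no band of fixed width allows consistent estimation on any of the three classes.

\section{Bands of varying width. The exact constant}\label{vary}

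A single wide band spends most observations far from $S$. By visiting all intermediate widths, we can reduce the loss relative to $n^{-1/2}$ to a logarithm.

\heading{The estimator}

For large $n$ put
$$R=n^{1/6},\qquad h=(\log n)^{-1/(2d)},\qquad\Lambda=d\log(R/h),\qquad m=\lfloor n/(\Lambda+2)\rfloor .$$
A {\it run} starts with an observation from the band of width $R$. Each observed distance is used as the next width, until a distance at most $h$ appears. For the $k$th run, let $D_k'$ be the first distance, $D_k''$ the last, and $N_k$ the number of distances exceeding $h$. Perform $m$ independent runs, and define
$$\bar N=\frac1m\sum_kN_k,\qquad Y=\frac1m\sum_kH(D_k'/R),$$
\begin{equation}\label{est}
\widehat b_j=\frac{\omega_dR^d\,e^{-\bar N}}{\max(Y,1/2)}\cdot\frac1{mh^j}\sum_kK_j(D_k''/h),\qquad 1\le j\le d .
\end{equation}
If the runs are unfinished after $n$ observations, stop and set all $\widehat b_j=0$. The estimator of $L_0$ is $\widehat L=\widehat b_1$. The whole procedure depends only on $n$ and $d$.

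\begin{theorem}\label{upper}
Let $S$ have polynomial volume on some interval $[0,\rho]$, with $L_0>0$, and write $b=(b_1,\dots,b_d)^t$. Then
$$\frac{\sqrt n}{\log n}\,(\widehat b-b)\stackrel{w}{\longrightarrow}\mathrm N\Big(0,\frac{d^2}{36}\,bb^t\Big).$$
In particular,
$$\frac{\sqrt n}{\log n}\Big(\frac{\widehat L}{L_0}-1\Big)\stackrel{w}{\longrightarrow}\mathrm N\Big(0,\frac{d^2}{36}\Big).$$
All moments converge, and their convergence is uniform on $\cS$.
\end{theorem}

\begin{proof}
Every such set belongs to some class $\cS$, and all estimates below are uniform on that class. Take $n$ so large that $h\le\rho$ and $R\ge R_0$. Put $\delta_n=n^{-1/2}\log n$ and $\lambda=\log(W(R)/W(h))$. For now, let all runs finish.

If $D\sim P_{S,r}$, then $W(D)/W(r)$ is uniform on $[0,1]$. So the successive values of $\log(W(R)/W(D))$ in a run are the arrival times of a unit Poisson process, as in Huber and Schott (2014). Thus $N_k$ is Poisson with mean $\lambda$. The overshoot at $\lambda$ is standard exponential, so $D_k''\sim P_{S,h}$.

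By (\ref{kneser}) and (\ref{bm}), $d\log R-C\le\lambda\le\Lambda$. Hence both $\lambda$ and $\Lambda$ are asymptotic to $(d/6)\log n$, and
$$\lambda/m\sim(d/6)^2\delta_n^2,\qquad m^{-1/2}=O(\delta_n/\sqrt{\log n}),\qquad m\delta_n\to\infty .$$
Let $\zeta=\lambda-\bar N$. For every real $t$,
\begin{equation}\label{mgf}
\log\E e^{t\zeta/\delta_n}=m\lambda\Big(e^{-t/(m\delta_n)}-1+\frac t{m\delta_n}\Big)\longrightarrow\frac{d^2t^2}{72}.
\end{equation}
So $\zeta/\delta_n$ converges to $\mathrm N(0,d^2/36)$, with bounded exponential moments. Since $|e^\zeta-1-\zeta|\le\zeta^2e^{|\zeta|}$, we also have $\|e^\zeta-1-\zeta\|_p=O(\delta_n^2)$ for every $p<\infty$.

Now factor (\ref{est}) as
$$\widehat b_j=e^\zeta\cdot\frac\gamma{\max(Y,1/2)}\cdot X_j,\qquad X_j=\frac{W(h)}{mh^j}\sum_kK_j(D_k''/h).$$
By (\ref{near}), $\E X_j=b_j$. We have $W(h)\le Ch$, and $K_j$ and $H$ are bounded. Hoeffding's inequality and (\ref{far}) therefore give
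$$\|X_j-b_j\|_p\le C_p\,h^{1-d}m^{-1/2}=o(\delta_n),$$
$$\Big\|\frac\gamma{\max(Y,1/2)}-1\Big\|_p\le2\|Y-\gamma\|_p\le C_p(R^{-3}+m^{-1/2})=o(\delta_n).$$
By H\"older's inequality, $\|\widehat b_j-b_j-b_j\zeta\|_p=o(\delta_n)$ for every $p<\infty$.

Finally, the runs use $m(1+\bar N)$ observations. If this exceeds $n$, then $\bar N>\Lambda+1$, so $\zeta<-1$. By (\ref{mgf}) this event has probability at most $Ce^{-1/\delta_n}$. By the Cauchy--Schwarz inequality, setting $\widehat b=0$ on it does not affect the last expansion. The conclusions follow.
\end{proof}

\heading{Optimality}

\begin{theorem}\label{lower}
Let $r_n$ be the infimum of the risk over all designs and estimators using at most $n$ observations. For each of the classes $\cS$, $\cS^{(1)}$ and $\cS^{(0)}$,
$$\lim_{n\to\infty}\frac{\sqrt n}{\log n}\,r_n=\frac d6 .$$
\end{theorem}

\begin{proof}
Theorem \ref{upper} gives the upper bound. For the lower bound we spread the change of scale evenly in $\log r$, so that no band detects much of it.

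Fix $\kappa>1$. Choose $t_0>0$ and a smooth function $\Gamma$ with $\Gamma=1$ on $(-\infty,t_0]$, $\Gamma=0$ on $[1,\infty)$, and $|\Gamma'|\le\kappa$. Put
$$\sigma=n^{1/6}/\log n,\qquad T=\log\sigma,\qquad g(r)=\Gamma(T^{-1}\log r).$$
For large $n$, Proposition \ref{ratio} applies with $A$ depending only on $\Gamma$. Constants below depend only on $\Gamma$ and $d$. We claim that, under $P_{S_0,R}$ and uniformly in $R>0$,
\begin{equation}\label{claim}
\Var G(D+1/2)\le\frac{\kappa^2+o(1)}{d^2T^2}.
\end{equation}

Let $r\ge1/2$, $t=T^{-1}\log r$ and $k(r,\tau)=r^{d-2}v(r\tau)$. Differentiating (\ref{U}) gives
$$G(r)-g(r)=\frac1{U'(r)}\int\big[(g(r\tau)-g(r))\,\partial_rk+\tau g'(r\tau)\,k\big]\,\nu(d\tau).$$
By (\ref{vb}), uniformly in $\tau$,
$$r^{-d}k=\pi\tau^2+O(1/r),\qquad r^{1-d}\partial_rk=d\pi\tau^2+O(1/r).$$
With (\ref{bm}), this gives $d\omega_d\le r^{1-d}U'(r)\le d\omega_d+C/r$. By Taylor's formula,
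\begin{align*}
T(g(r\tau)-g(r))&=\Gamma'(t)\log\tau+O(T^{-1}\log^2\tau),\\
Tr\tau g'(r\tau)&=\Gamma'(t)+O(T^{-1}|\log\tau|).
\end{align*}
Since $\log^2\tau$ is $\nu$-integrable, we conclude that
\begin{equation}\label{Gexp}
TG(r)=T\Gamma(t)+\beta_d\Gamma'(t)+O(T^{-1}+r^{-1}),
\end{equation}
where $\beta_d=\pi(d\omega_d)^{-1}\int\tau^2(1+d\log\tau)\,\nu(d\tau)$.

Put $r_1=R+1/2$. If $r_1\le e^{t_0T}$, then $G(D+1/2)=1$ and (\ref{claim}) is trivial. So suppose $r_1>e^{t_0T}$, a bound which tends to infinity. Let $t_1=T^{-1}\log r_1$, $r=D+1/2$ and $E=\log(r_1/r)$. Expanding (\ref{Gexp}) about $t_1$ gives
\begin{equation}\label{Gexp2}
TG(r)=T\Gamma(t_1)+\beta_d\Gamma'(t_1)-\Gamma'(t_1)E+O\big(T^{-1}(1+E^2)+r^{-1}\big).
\end{equation}
The first two terms are not random. For $x\ge0$,
$$\Prob(E>x)=\frac{\big(U(r_1e^{-x})-U(1/2)\big)_+}{U(r_1)-U(1/2)} .$$
Since $U(s)=\omega_ds^d+O(s^{d-1})$ for $s\ge1/2$, this probability is at most $Ce^{-dx}$ and tends to $e^{-dx}$, uniformly over the widths considered. Hence $\Var E\to d^{-2}$ and $\E E^4$ is bounded. Also $r^{-1}=e^E/r_1$ is at most $2$ and tends to $0$ in probability. The remainder in (\ref{Gexp2}) thus tends to $0$ in $L^2$, uniformly in $R$. This proves (\ref{claim}).

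In Lemma \ref{vt} we now have $\varepsilon\to0$ and $\varepsilon^{-2}=O(n/\log^6n)=o(n/T^2)$. Therefore
$$r_n^2\ge(1-o(1))\,\frac{d^2T^2}{\kappa^2n}.$$
Since $T\sim\frac16\log n$, letting $\kappa\downarrow1$ completes the proof.
\end{proof}

\heading{Sets without polynomial volume}

Assumption (\ref{pv}) matters only for the last distance of each run. It can be replaced by a first-order expansion, at the cost of a larger constant.

\begin{proposition}\label{nopoly}
Let $S$ be compact with $W(r)=L_0r+O(r^{1+\beta})$ as $r\to0$, where $L_0>0$ and $\beta>0$ is known. Put $s_\beta=d/6+1/(2\beta)$. In the procedure above, take $h=n^{-1/(2\beta)}$ and $\Lambda=s_\beta\log n+\sqrt{\log n}$, and replace $K_1$ by $1$. Then $(\sqrt n/\log n)(\widehat L/L_0-1)$ converges to $\mathrm N(0,s_\beta^2)$ in law and with all moments.
\end{proposition}

\begin{proof}
Now $\lambda=s_\beta\log n+O(1)$, so $\lambda\le\Lambda$ for large $n$ and $\lambda/m\sim s_\beta^2\delta_n^2$. Also $X_1=W(h)/h=L_0+O(n^{-1/2})$. Identity (\ref{far}) holds for every compact set. The rest of the proof of Theorem \ref{upper} is unchanged.
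\end{proof}

\section{The parametric case revisited}\label{par}

Suppose that (\ref{pv}) holds on a known interval $[0,R]$, with $L_0>0$ and $\Phi_0\ne0$. Under $P_{S,R}$, the density of $D/R$ is
$$f_w(x)=\sum_{j=1}^dw_j\,jx^{j-1},\qquad w_j=\frac{b_jR^j}{W(R)} .$$
We take $w=(w_1,\dots,w_{d-1})$ as the parameter, with $w_d=1-\sum_{j<d}w_j$. The weights may be negative. Let $\widehat w$ maximize the likelihood over the compact set of parameters whose density is nonnegative on $[0,1]$. For $j<d$, let $b_j^*$ be
$$\Phi_0\,\omega_dR^{d-j}\,\widehat w_j/\widehat w_d$$
clipped to $[-n,n]$, with $b_j^*=0$ if $\widehat w_d=0$.

Let $\mathcal I$ be the Fisher information for $(b_1,\dots,b_{d-1})$ in the model with $\Phi_0$ known. Part (a) below follows from classical likelihood arguments. It includes the case $d=3$, whose likelihood analysis was omitted by Berrendero {\it et al.} (2014). Part (b) depends on Theorem \ref{upper}.

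\begin{theorem}\label{param}
(a) If $\Phi_0$ is known, then $\sqrt n\,(b_j^*-b_j)_{j<d}$ converges to $\mathrm N(0,\mathcal I^{-1})$ in law and with all moments.

(b) Suppose that $\Phi_0$ is only known to be a nonzero integer. Spend $\lceil\sqrt n\rceil$ observations on the estimator (\ref{est}), and round $\widehat b_d/\omega_d$ to a nearest integer. Compute $b^*$ from the remaining observations, using this integer in place of $\Phi_0$. Then the conclusion of (a) still holds.
\end{theorem}

\begin{proof}
(a) Constants here may depend on $S$ and $R$. By (\ref{bm}) and $L_0>0$, the true density is positive on $[0,1]$, so $w$ is an interior parameter. The score
$$s(x)=\big((jx^{j-1}-dx^{d-1})/f_w(x)\big)_{j<d}$$
is bounded and centred, with positive definite covariance $J$. Let $\bar s$ and $J_n$ be the sample means of $s$ and $ss^t$, and put $u=\widehat w-w$.

We have $f_{\widehat w}/f_w=1+u^ts\le C$, and $\log(1+y)\le y-cy^2$ on $(-1,C]$. Maximality therefore implies $c\,u^tJ_nu\le u^t\bar s$. By Hoeffding's inequality, $J_n\ge J/2$ outside an event of probability at most $Ce^{-cn}$, and then $|u|\le C|\bar s|$. As $u$ is bounded, a second application of that inequality gives
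$$\Prob(|u|>t)\le Ce^{-cnt^2},\qquad t>0 .$$
With probability tending to one, $\widehat w$ is thus interior, and the likelihood equation gives $\bar s=J_nu+O(|u|^2)$. Hence $\sqrt n\,u$ converges to $\mathrm N(0,J^{-1})$.

Since $w_d\ne0$, the map from $w$ to $(b_j)_{j<d}$ is a diffeomorphism near the true value. The delta method gives the stated limit. The map is Lipschitz on a fixed neighbourhood of $w$. The estimate $\widehat w$ leaves this neighbourhood with exponentially small probability, and always $|b_j^*|\le n$. So all moments of the normalized error are bounded, and they converge.

(b) By Theorem \ref{upper} and Markov's inequality, the rounded value differs from $\Phi_0$ with probability $O(n^{-q})$ for every $q$. Because of the clipping, this event affects neither the limit law nor the moments. The remaining sample has size $n(1-o(1))$.
\end{proof}

\section{Concluding remarks}\label{rem}

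The exponent $3/(d+6)$ and the constant $d/6$ have the same origin. At radius $R$, the geometry determines the scale of the volume function to relative accuracy $R^{-3}$ (Lemma \ref{hull}), and no better (Proposition \ref{ratio}). An error near $n^{-1/2}$ therefore requires radii near $n^{1/6}$. The logarithm of the corresponding volume ratio is about $(d/6)\log n$.

Among sets of positive reach, Euler characteristic zero is exceptional. When widths may vary, a nonzero characteristic can be learned at no asymptotic cost (Theorem \ref{param}). If the characteristic is zero, even knowing it does not improve the minimax rate or, for varying widths, the constant.

Each uniform draw from a band has been counted as one observation, whatever the width. The effort needed to produce such a draw is not included. We do not claim that the constant in Proposition \ref{nopoly} is optimal. Finally, the remainders in Theorem \ref{upper} are smaller than the main term only by powers of $\log n$, so the normal approximation may require large samples.

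\section*{References}
\begin{list}{}{\leftmargin .5cm\itemindent -.5cm}
\item {\sc Berrendero, J.R., Cholaquidis, A., Cuevas, A.} and {\sc Fraiman, R.} (2014). A geometrically motivated parametric model in manifold estimation. arXiv:1411.3145.
\item {\sc Cholaquidis, A.} (2026). Curved reentrant corners and polynomial parallel volume. arXiv:2607.24487.
\item {\sc Cholaquidis, A., Cuevas, A.} and {\sc Moreno, L.} (2023). On the notion of polynomial reach: a statistical application. arXiv:2307.00373.
\item {\sc Cuevas, A.} and {\sc Pateiro-L\'opez, B.} (2018). Polynomial volume estimation and its applications. {\it J. Statist. Plann. Inference} {\bf 196}, 174--184.
\item {\sc Federer, H.} (1959). Curvature measures. {\it Trans. Amer. Math. Soc.} {\bf 93}, 418--491.
\item {\sc Gill, R.D.} and {\sc Levit, B.Y.} (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} {\bf 1}, 59--79.
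\item {\sc Huber, M.} and {\sc Schott, S.} (2014). Random construction of interpolating sets for high-dimensional integration. {\it J. Appl. Probab.} {\bf 51}, 92--105.
\item {\sc Hug, D., Klatt, M.A.} and {\sc Pabst, D.} (2025). Minkowski tensors for point clouds and voxelized data: robust, asymptotically unbiased estimators. arXiv:2502.00092.
\item {\sc Kampf, J.} (2012). Asymptotic order of the parallel volume difference. Preprint, TU Kaiserslautern.
\item {\sc Kampf, J.} and {\sc Kiderlen, M.} (2013). Large parallel volumes of finite and compact sets in $d$-dimensional Euclidean space. {\it Doc. Math.} {\bf 18}, 275--295.
\item {\sc Skilling, J.} (2006). Nested sampling for general Bayesian computation. {\it Bayesian Anal.} {\bf 1}, 833--860.
\item {\sc Stach\'o, L.L.} (1976). On the volume function of parallel sets. {\it Acta Sci. Math.} {\bf 38}, 365--374.
\end{list}

\end{document}
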